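# Optimal Pooling Schemes for Approximate Recovery by Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooled data problem, each of $n$ agents holds a hidden bit that equals one with probability $p$, and a query returns a possibly noisy count of the ones in a pool. Hahn-Klimroth, Kaaser and Rau analyzed a thresholding algorithm for approximate recovery on one family of random designs. We determine how far their bound can be improved by any choice of design, thresholds and nonnegative weights. Let $k=np$, $a=\ln(1/(\varepsilon p))$ and $b=\ln(1/\varepsilon)$, where $\varepsilon\to0$ and $a\ll\min\{k,1/p\}$. The least number of queries that keeps the expected number of errors below $2\varepsilon k$ is
$$(1+o(1))\,k\cdot\min\big\{2(\sqrt a+\sqrt b)^2,\ c^\star a\big\},\qquad c^\star=6.1765\ldots$$
The first term is the known noiseless bound. It is therefore optimal over all designs exactly when $b/a\le0.5735\ldots$, and a sparse regular design takes over beyond this point. If agents may be repeated within a pool, the optimum is the same for every noise channel.

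## 1 Introduction

The *pooled data problem* asks us to learn the hidden bits $\sigma_1,\dots,\sigma_n$ of $n$ agents from counts. The bits are independent and equal one with probability $p$, so $k=np$ ones are expected. A *query* names a pool of agents and reports how many of its members hold a one. All queries are fixed in advance. In *approximate* recovery, about $2\varepsilon k$ agents may be misclassified.

The simplest decoder is *thresholding*: each agent adds up the results of its own queries and outputs one if the sum is large. Hahn-Klimroth, Kaaser and Rau [10] analyze it on doubly regular random designs, and their experiments show that the choice of design matters. We ask how few queries thresholding needs on the best possible design.

### 1.1 Background

In the noisy channel model of [9, 10], a pool may contain an agent several times. Each occurrence of a bit $x$ is read as $y$ with probability $S(x,y)$, independently. Put
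$$d=S(1,1)-S(0,1)>0,\qquad a=\ln\frac1{\varepsilon p},\qquad b=\ln\frac1\varepsilon .$$
The main bound of [10] can be written as
$$m>\frac{2n\,(S(0,1)+pd)}{d^2}\,\big(\sqrt a+\sqrt b\big)^2. \tag{1}$$
It is derived from an estimate of the expected number of errors. Markov's inequality then gives failure probability $\delta+o(1)$ for fixed $\varepsilon,\delta$, after $\varepsilon$ is replaced by $\varepsilon\delta/2$ in (1).

The prefactor in (1) is $2k$ without noise and $2k/S(1,1)$ for the *Z-channel*, where $S(0,1)=0$. Otherwise it is of order $n$.

### 1.2 Related Work

For $k=n^\theta$ and noiseless queries, unrestricted decoders need $\Omega(k)$ queries [4], and this order is attained efficiently [11]. Thresholding is of interest because it is local and takes one round of communication.

The algorithm goes back to Gebhard et al. [7], who state the bound $4(1-e^{-1/2})(1+\sqrt\theta)^2k\ln n$ for exact recovery. Noisy versions were studied by Hahn-Klimroth and Kaaser [9] and by Li et al. [13], and a Gaussian analogue by Fletcher et al. [5]. These analyses of thresholding each concern one random design. They also assume that the number of ones is known and select the highest scores, so their constants belong to a different model. Like [10], we assume only that $p$ is known.

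Lower bounds for arbitrary matrices appear in work on linear readouts of sparse features. Garg et al. [6] show that estimating *every* $k$-sparse vector linearly takes $\Omega(k^2\ln(n/k)/\ln k)$ measurements. For random sparse inputs, Borobia et al. [3] bound the mean squared error of every linear readout by an inequality of Welch type [14]. We use this inequality too. A bound on the variance, however, does not determine the tail probabilities that govern thresholding. We are not aware of an earlier sharp bound for thresholding pooled data over all designs.

Our sparse design places the threshold near an agent's own contribution to its score. This idea is familiar from the COMP decoder in group testing [2] and from sparse associative memories [8]. Our lower bounds use Cramér's exponential change of measure and the second moment method for likelihood ratios (see, e.g., [1]).

### 1.3 Our Contribution

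We prove matching upper and lower bounds for thresholding, with the following consequences.

- Without noise, all terms of (1) are asymptotically optimal over all designs if $b/a\le0.5735\ldots$ For larger $b/a$, the bound can be lowered to $6.1765\ldots ka$ and no further.
- Repeating agents within pools removes the cost of noise. If $S(0,1)>0$, this improves (1) by a factor of order $1/p$ without changing the algorithm.
- For the Z-channel and $b/a\le 0.5735\ldots$, we find the exact cost of limiting repetitions. Without multi-edges it equals the factor $1/S(1,1)$ in (1).

These statements concern the expected number of errors. We also show that below the optimum, recovery fails with constant probability whenever $\varepsilon pk\ge a^{20}$. For smaller $\varepsilon pk$ our bound on the failure probability is weaker.

**Outline.** Section 2 contains the model and the theorems, and Section 3 evaluates the bounds. The proofs are in Section 4. Section 5 interprets the results and lists what remains open.

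## 2 Model and Contribution

The channel $S$ is fixed, while $p$ and $\varepsilon$ depend on $n$. Throughout we assume
$$\varepsilon\to0\qquad\text{and}\qquad a=o(\min\{k,1/p\}). \tag{2}$$
Thus $a>b\to\infty$, $p\to0$ and $k\to\infty$.

A *design* is a matrix $A\in\mathbb Z_{\ge0}^{m\times n}$, where $A_{qj}$ is the multiplicity of agent $j$ in query $q$. Given $\sigma$, query $q$ returns $\hat\sigma_q=\sum_j\mathrm{Bin}(A_{qj},S(\sigma_j,1))$, with all binomials independent.

Our upper bounds use the *layered design* with parameters $Q,\Delta,w$. Draw $\Delta$ independent uniform partitions of the agents into $Q$ groups whose sizes differ by at most one. Each group forms a query in which every member has multiplicity $w$. This design has $m=Q\Delta$ queries and is doubly regular up to rounding.

### 2.1 Thresholding Algorithms

**Definition 2.1 (Monotone thresholding).** A *monotone thresholding algorithm* consists of weights $W\in\mathbb R_{\ge0}^{n\times m}$ and thresholds $T_1,\dots,T_n\in\mathbb R$. Agent $i$ computes the score $\Psi_i=(W\hat\sigma)_i$ and outputs $\tilde\sigma_i=\mathbf 1\{\Psi_i>T_i\}$.

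Weights and thresholds may depend on $A,S,p,\varepsilon$ in any way. The algorithm of [10] has $W_{iq}=\mathbf 1\{A_{qi}>0\}$, and we call it the *plain* algorithm.

**Definition 2.2 ($\varepsilon$-recovery [10]).** A run achieves *$\varepsilon$-recovery* if $\tilde\sigma$ and $\sigma$ differ in at most $2\varepsilon\|\sigma\|_1$ positions.

### 2.2 Formal Results

Let $t^\star=1.59362\ldots$ minimize $(e^t-1)/t^2$ over $t>0$. Define
$$c^\star=4\,\frac{e^{t^\star}-1}{(t^\star)^2}=6.17655\ldots,\qquad \rho^\star=\big(\sqrt{c^\star/2}-1\big)^2=0.57357\ldots,$$
$$F=F(a,b)=\min\big\{2(\sqrt a+\sqrt b)^2,\ c^\star a\big\}.$$
The first term attains the minimum exactly when $b\le\rho^\star a$. In the following theorems, $\eta\in(0,1)$ is fixed and $n$ is sufficiently large.

**Theorem 2.3.** *For every channel $S$ the following hold.*

*(a) On every design with $m\le(1-\eta)kF$, every monotone thresholding algorithm makes more than $2\varepsilon k$ errors in expectation.*

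*(b) There is a layered design with $m\le(1+\eta)kF$ on which the plain algorithm makes $o(\varepsilon k)$ errors in expectation and achieves $\varepsilon$-recovery with probability $1-o(1)$. One may take $w=1$ without noise, any $w\to\infty$ for the Z-channel, and any $w$ with $wp\to\infty$ in general.*

A large expectation could be caused by rare bursts of errors. The next theorem limits this effect.

**Theorem 2.4.** *There is $\delta_0>0$, depending only on $S$, such that in the situation of Theorem 2.3(a), $\varepsilon$-recovery fails with probability at least $\delta_0\min\{1,\ \varepsilon pk/a^{20}\}$.*

**Theorem 2.5.** *Consider the Z-channel with $s=S(1,1)$. Fix an integer $w\ge1$ and let $\kappa=(1-s)/(sw)$. For designs with all multiplicities at most $w$, Theorem 2.3(a) holds with $(1+\kappa)F$ in place of $F$. If $b\le\rho^\star a$, then so does Theorem 2.3(b), with multiplicity $w$.*

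The lower bounds are uniform in $A$, $W$ and the thresholds. By conditioning, they also apply to random designs.

**Remark 2.6.** The proofs of Theorems 2.3(a) and 2.4 allow weights of either sign, provided that $M=WA$ satisfies
$$M_{ij}\ge-M_{ii}/a^2\qquad\text{for all }i\ne j. \tag{3}$$
For example, take a Bernoulli$(1/2)$ design with $m\ge5a^4\ln n$ queries, and add a query $0$ that contains every agent. The centered scores $\sum_{q=1}^m(2A_{qi}-1)(2\hat\sigma_q-\hat\sigma_0)$ satisfy (3) with high probability, by Hoeffding's inequality.

## 3 Comparison of the Bounds

The table gives the number of noiseless queries in units of $ka$. The entries are values of the formulas, not simulation results.

| $b/a$ | $0$ | $0.25$ | $0.5$ | $\rho^\star$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| Bound (1) | 2 | 4.5 | 5.828 | 6.177 | 6.964 | 8 |
| Optimum | 2 | 4.5 | 5.828 | 6.177 | 6.177 | 6.177 |

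Let $k=n^\theta$ with $0<\theta<1$. If $\varepsilon=n^{-o(1)}$ tends to zero, however slowly, the optimum is $(2+o(1))k\ln(n/k)$. For $\theta>1/2$, Theorem 2.4 shows that this is also the optimum for $\varepsilon$-recovery with any fixed failure probability $\delta<\delta_0$.

Taking $\varepsilon=1/k$ in Theorem 2.3(b) gives exact recovery, under every channel, with
$$(1+\eta)\min\{2(1+\sqrt\theta)^2,\ c^\star\}\,k\ln n$$
queries. When $S(0,1)>0$, the bounds of [9, 10] are of order $n\ln n$. The price of the improvement is a pool size slightly above $p^{-2}$, counted with multiplicity. For $\theta>1/2$ this is still $n^{1-\Omega(1)}$.

## 4 Formal Analysis

We first bound the scores in the layered design and optimize the threshold. This leads to a minimization problem with value $F$. We then show that the same problem limits every design. Implicit constants may depend on $S$, $\eta$ and other fixed parameters, and $\|\cdot\|$ is the Euclidean norm. We write
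$$\varphi(z)=e^z-1-z,\qquad h(x)=x\ln x-x+1,\qquad \psi(t,u)=\frac{\varphi(t)}t+\frac{\varphi(-u)}u .$$

### 4.1 Properties of the Pooling Scheme

Fix $\lambda>0$ and consider the layered design with $Q=\lceil k/\lambda\rceil$ and $\Delta=O(a)$. Let $n_i$ be the total number of reads in the queries of agent $i$. Normalize the plain score as
$$Z_i=\frac{\Psi_i-S(0,1)\,n_i}{wd}.$$
For the Z-channel with fixed $w$ and $s=S(1,1)$, let $\tau(z)=w\ln(1-s+se^{z/(ws)})$. In the three cases of Theorem 2.3(b), let $\tau(z)=z$. The two definitions agree when there is no noise.

**Lemma 4.1.** *For every fixed $z\in\mathbb R$, averaging also over the design,*
$$\ln\mathbb E[e^{zZ_i}\mid\sigma_i]\le\tau(z)\Delta\sigma_i+\lambda\Delta\big(e^{\tau(z)}-1\big)+o(a).$$

*Proof.* Let $X_i$ be the number of other agents with bit one in the group of $i$, summed over the $\Delta$ partitions. It is independent of $\sigma_i$. Put $Y_i=\Delta\sigma_i+X_i$.

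Condition on the design and on $\sigma$. For the Z-channel, $Z_i=\mathrm{Bin}(wY_i,s)/(ws)$. Its log moment generating function is $Y_i\,w\ln(1-s+se^{z/(ws)})=(\tau(z)+o(1))Y_i$. If instead $wp\to\infty$, we use $n_i=O(wa/p)$. Hoeffding's lemma [12] then bounds this function by $zY_i+z^2n_i/(8w^2d^2)=zY_i+o(a)$.

It remains to show that $\ln\mathbb Ee^{yX_i}\le\lambda\Delta(e^y-1)+o(a)$, uniformly for bounded $y$. Let $k'$ be the number of ones among the other agents. By [12, Theorem 4], a convex function of a sample sum has no larger mean without replacement than with replacement. A group of size $g$ therefore contributes a factor of at most $\exp\big(k'\frac{g-1}{n-1}(e^y-1)\big)$, where $\frac{g-1}{n-1}=(1+o(1))\lambda/k$. Hence
$$\mathbb E[e^{yX_i}\mid\sigma]\le e^{xk'},\qquad x=\frac{\lambda\Delta}k\,(e^y-1+o(1))=o(1).$$
Finally, $\mathbb Ee^{xk'}\le\exp((n-1)p(e^x-1))$. ∎

### 4.2 Thresholding the Score

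*Proof of the upper bounds in Theorems 2.3 and 2.5.* Fix $t,u,\xi>0$ and $\rho\in(0,1]$ with $b\le\rho a$. Define the positive constants
$$\beta=-\frac{\tau(-u)}u,\qquad\psi_\tau=\frac{e^{\tau(t)}-1}t+\frac{e^{\tau(-u)}-1}u,$$
and choose
$$\lambda=\frac\beta{2\psi_\tau},\qquad\Delta=\Big\lceil\frac{2(1+\xi)a}\beta\Big(\frac1t+\frac\rho u\Big)\Big\rceil,\qquad T=\frac{\lambda\Delta(e^{\tau(t)}-1)+(1+\xi)a}t .$$
Agent $i$ outputs one if $Z_i>T$. Lemma 4.1 and Markov's inequality give
$$\ln\mathbb P(Z_i>T\mid\sigma_i=0)\le-(1+\xi)a+o(a),$$
$$\ln\mathbb P(Z_i\le T\mid\sigma_i=1)\le u\Big(\frac{(1+\xi)a}t+\lambda\Delta\psi_\tau-\beta\Delta\Big)+o(a)\le-(1+\xi)\rho a+o(a).$$
The expected number of errors is thus $o(ne^{-a}+ke^{-b})=o(\varepsilon k)$. Since $\|\sigma\|_1\ge k/2$ with probability $1-o(1)$, Markov's inequality yields $\varepsilon$-recovery. The number of queries is
$$m=(1+\xi+o(1))\cdot C\,ka,\qquad C=4\Big(\frac1t+\frac\rho u\Big)\frac{\psi_\tau}{\beta^2}.$$

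If $\tau(z)=z$, then $\beta=1$ and $\psi_\tau=\psi(t,u)$. With $u=\sqrt\rho\,t$ and $t\to0$ we get $C\to2(1+\sqrt\rho)^2$. With $t=t^\star$ and $u\to\infty$ we get $C\to c^\star$. In Theorem 2.5 we have $\tau(z)=z+\kappa z^2/2+O(z^3)$, and the first limit becomes $2(1+\kappa)(1+\sqrt\rho)^2$.

To finish, take $\xi$ small and obtain $\rho$ by rounding $b/a$ up to a sufficiently fine fixed grid. ∎

No other choice of $t$ and $u$ improves on these two limits.

**Lemma 4.2.** *For all $t,u>0$ we have $4(a/t+b/u)\,\psi(t,u)\ge F$.*

*Proof.* If $u\le t$, then
$$\psi(t,u)=\sum_{j\ge2}\frac{t^{j-1}+(-1)^ju^{j-1}}{j!}\ge\frac{t+u}2 .$$
The claim follows from the Cauchy–Schwarz inequality
$$(a/t+b/u)(t+u)\ge(\sqrt a+\sqrt b)^2. \tag{4}$$

Now let $x=t/u<1$ and $\rho=b/a$. The left side of the lemma equals $4a(1+\rho x)\psi(t,u)/t$. It suffices to prove
$$(1+0.573x)\,\psi(t,u)/t\ge c^\star/4. \tag{5}$$
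Indeed, (5) settles the case $\rho\ge\rho^\star$. The case $\rho<\rho^\star$ then follows from
$$\frac{1+\rho x}{1+\rho^\star x}\ge\frac{1+\rho}{1+\rho^\star}\ge\frac{(1+\sqrt\rho)^2}{(1+\sqrt{\rho^\star})^2}=\frac{2(1+\sqrt\rho)^2}{c^\star}.$$

By convexity, $(u+2)e^{-u}\ge2-u$, which is equivalent to $\varphi(-u)/u\ge u/(u+2)$. The function $\chi(t)=\varphi(t)/t^2$ is increasing and convex on $(0,\infty)$. Its tangent at any $z>0$ and the AM–GM inequality give
$$\frac{\psi(t,u)}t\ge\chi(t)+\frac1{t+2x}\ge\chi(z)-z\chi'(z)+2\sqrt{\chi'(z)}-2\chi'(z)x .$$
Since $t^\star$ minimizes $\chi(t)+1/t$, we have $\chi'(t^\star)=(t^\star)^{-2}$. Also $\chi'(1)=3-e$ and $\chi'(1/2)=20-12\sqrt e$. We obtain three linear lower bounds $\ell(x)$ on $\psi(t,u)/t$.

| $z$ | $\ell(x)$ | range of $x$ | $(1+0.573x)\ell(x)$ at the endpoints |
|---|---|---|---|
| $t^\star$ | $c^\star/4-0.788x$ | $[0,0.21]$ | $c^\star/4$ and $1.5445\ldots$ |
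| $1$ | $1.498-0.564x$ | $[0.21,0.6]$ | $1.5455\ldots$ and $1.5582\ldots$ |
| $1/2$ | $1.415-0.431x$ | $[0.6,1]$ | $1.5539\ldots$ and $1.5478\ldots$ |

Each product $(1+0.573x)\ell(x)$ is concave in $x$, and $c^\star/4<1.5442$. This proves (5). ∎

### 4.3 Lower Bounds for Arbitrary Designs

**Outline.** We look for a change of the prior under which some agent is likely to err. If the likelihood ratio is $o(e^a)$, that agent's true error probability is much larger than its allowance $\varepsilon p=e^{-a}$. Many nearly uncorrelated changes of this kind give Theorem 2.4.

Let $M=WA$. This matrix has rank at most $m$ and satisfies (3). We have
$$\mathbb E[\Psi_i\mid\sigma]=S(0,1)\sum_jM_{ij}+d\,(M\sigma)_i .$$
Let $\mathcal E_i$ be the event that agent $i$ errs. Let $\mathcal D_i$ be the set of $\sigma$ for which it would err if $\Psi_i$ were replaced by this conditional mean. Noise cannot reliably repair such an error.

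**Lemma 4.3.** *There is $c_S>0$, depending only on $S$, such that $\mathbb P(\mathcal E_i\mid\sigma)\ge c_S$ for all $\sigma\in\mathcal D_i$.*

*Proof.* Given $\sigma$, the variable $X=\Psi_i-\mathbb E[\Psi_i\mid\sigma]$ is a linear combination of independent centered Bernoulli variables with parameters $S(0,1)$ and $S(1,1)$. Hence $\mathbb EX^4\le C(\mathbb EX^2)^2$ for some $C=C(S)\ge1$. The case $X\equiv0$ is trivial. Otherwise Hölder's inequality gives
$$\sqrt{\mathbb EX^2/C}\le\mathbb E|X|=2\,\mathbb E\max\{X,0\}\le2\sqrt{\mathbb EX^2\,\mathbb P(X>0)} .$$
So $\mathbb P(X>0)\ge1/(4C)$, and likewise $\mathbb P(X<0)\ge1/(4C)$. One of these two events preserves the error. ∎

For $f\in[-1,1/p-1]^n$, let $\mathbb P_f$ be the prior with independent bits of means $p(1+f_j)$, and let $L_f=d\mathbb P_f/d\mathbb P$. Setting $f_j=-1$ or $f_j=1/p-1$ *fixes* bit $j$ to zero or one. A coordinatewise calculation gives
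$$\mathbb E[L_fL_g]=\prod_j\Big(1+\frac{pf_jg_j}{1-p}\Big)\le\exp\Big(\frac{p\langle f,g\rangle}{1-p}\Big). \tag{6}$$
Put
$$\zeta=\eta/200,\qquad N=\lceil2e^{a-\zeta b/2}\rceil,\qquad\text{so that }N\varepsilon p\to0 .$$

**Definition 4.4.** A pair $(i,f)$ is a *trap* if

- (T1) $\mathbb P_f(\mathcal D_i\cap\{L_f\le N\})\ge1/4$, and
- (T2) for some index $j_0$, called the *pin*, we have $p\sum_{j\ne j_0}f_j^2\le a^2$.

**Proposition 4.5.** *Let $m\le(1-\eta)kF$, and let $I$ be a set of at least $(1-\eta/4)n$ agents. Let $(i_1,f^1),\dots,(i_r,f^r)$ be traps, where $0\le r\le k/a^{20}$. Then there is a trap $(i,f)$ with $i\in I$ and $p\langle f,f^l\rangle\le1/2$ for all $l\le r$.*

We deduce the theorems first and prove the proposition in Section 4.4.

*Proof of Theorem 2.3(a).* Suppose that $\sum_i\mathbb P(\mathcal E_i)\le2\varepsilon k$. Then the set
$$I=\{i:\mathbb P(\mathcal E_i)\le8\varepsilon p/\eta\} \tag{7}$$
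has at least $(1-\eta/4)n$ elements. Proposition 4.5 with $r=0$ gives a trap $(i,f)$ with $i\in I$. By (T1), $\mathbb P(\mathcal D_i)\ge1/(4N)$. Lemma 4.3 yields $\mathbb P(\mathcal E_i)\ge c_S/(4N)$, which contradicts $i\in I$. ∎

*Proof of Theorem 2.4.* Let $\mathcal A$ be the event of $\varepsilon$-recovery. Then $\sum_i\mathbb P(\mathcal E_i\cap\mathcal A)\le2\varepsilon\,\mathbb E\|\sigma\|_1=2\varepsilon k$. So Proposition 4.5 applies to $I=\{i:\mathbb P(\mathcal E_i\cap\mathcal A)\le8\varepsilon p/\eta\}$. Apply it repeatedly to obtain $r=\min\{N,\lceil k/a^{20}\rceil\}$ traps, and set
$$X=\sum_{l=1}^rL_{f^l}\,\mathbf 1\{L_{f^l}\le N\}\,\mathbf 1_{\mathcal E_{i_l}} .$$
By (T1) and Lemma 4.3, $\mathbb EX\ge rc_S/4$. By (6), $\mathbb EX^2\le rN+2r^2\le3rN$. Therefore
$$\mathbb P\Big(\bigcup_l\mathcal E_{i_l}\Big)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{c_S^2}{48}\cdot\frac rN .$$
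The part of this union inside $\mathcal A$ has probability at most $8r\varepsilon p/\eta=o(r/N)$. Since $r/N\ge\min\{1,\varepsilon pk/a^{20}\}$, the theorem holds with $\delta_0=c_S^2/50$. ∎

### 4.4 Finding a Trap

We now prove Proposition 4.5.

**Discarding influential agents.** Obtain $J$ from $I$ by deleting the $r$ pins and all $j$ with $\sum_l(f^l_j)^2>a^{-16}$. By (T2), this deletes at most $r+ra^{18}/p=o(n)$ agents. From now on, vectors are indexed by $J$, and the prior outside $J$ stays unchanged. We write $M_i=(M_{ij})_{j\in J}$.

Let $\Phi$ be the matrix with rows $f^1,\dots,f^r$, restricted to $J$. Its columns have norm at most $a^{-8}$, so
$$\|\Phi g\|\le a^{-8}\|g\|_1\qquad\text{for all }g. \tag{8}$$
In particular, fixing a bit in $J$ contributes at most $a^{-8}$ to each $p\langle f,f^l\rangle$.

**Case 1: $M_{ij}\ge M_{ii}$ for some distinct $i,j\in J$.** Fix $(\sigma_i,\sigma_j)$ to $(0,1)$ or to $(1,0)$. Whatever the other bits are, the first choice gives $i$ a mean score at least as large as the second. So at least one of the two configurations lies in $\mathcal D_i$, and one of the two priors gives $\mathcal D_i$ probability at least $1/2$. Its likelihood ratio is at most $1/(p(1-p))\le2e^{a-b}\le N$. This is the required trap.

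**Comparing two priors.** If Case 1 does not apply, then (3) forces $M_{ii}>0$ on $J$. After rescaling scores and thresholds,
$$M_{ii}=1\quad\text{and}\quad-a^{-2}\le M_{ij}<1\qquad\text{for distinct }i,j\in J.$$
We will choose $i\in J$ and vectors $g^+,g^-$ that vanish at $i$. Let $f^+$ be $g^+$ with bit $i$ fixed to zero, and let $f^-$ be $g^-$ with bit $i$ fixed to one. Couple $\sigma^\pm\sim\mathbb P_{f^\pm}$ by using one uniform random variable per agent. The variable $G=\sum_{j\ne i}M_{ij}(\sigma_j^+-\sigma_j^-)$ satisfies
$$\mathbb EG=p\langle M_i,g^+-g^-\rangle,\qquad\operatorname{Var}G\le p\sum_jM_{ij}^2|g_j^+-g_j^-| . \tag{9}$$
If $G\ge1$, then $(M\sigma^+)_i\ge(M\sigma^-)_i$, so $\sigma^+$ or $\sigma^-$ lies in $\mathcal D_i$. Hence one of $(i,f^\pm)$ is the required trap once we verify:

- (i) $p\|g^\pm\|^2=O(a)$, and $p\langle g^\pm,f^l\rangle=o(1)$ uniformly in $l$;
- (ii) $\mathbb P_{f^\pm}(L_{f^\pm}>N)\le1/10$;
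- (iii) $\mathbb P(G\ge1)\ge4/5$.

For (ii) we use the following consequence of $h(1+z)\le z^2$. If $p\|g\|^2=O(a)$, then by (2),
$$\mathbb E_g\ln L_g=\sum_j\Big[p\,h(1+g_j)+(1-p)\,h\Big(1-\frac{pg_j}{1-p}\Big)\Big]\le p\sum_jh(1+g_j)+o(1). \tag{10}$$

Fix $K\ge1$ with $(10/K)\ln(1+10K/\zeta)\le1/50$. Define
$$J_i^+=\{j\in J\setminus\{i\}:M_{ij}>K/a\},\qquad V_i(B)=p\sum_{j\in B}M_{ij}^2 .$$

**Case 2: some $i\in J$ has $V_i(J_i^+)\ge\zeta/a$ or $V_i(J\setminus\{i\})\ge a^3$.** Let $B$ be the set in question and $V=V_i(B)$. Take $g^-=0$ and $g_j^+=(10M_{ij}/V)\mathbf 1\{j\in B\}$. This is a valid prior because $a=o(1/p)$. We have $p\|g^+\|^2=100/V=O(a)$. By (9), $\mathbb EG=10$ and $\operatorname{Var}G\le10$, so Chebyshev's inequality gives (iii).

If $V\ge a^3$, then $p|\langle g^+,f^l\rangle|\le10a^{-3/2}\cdot a$ by (T2) and Cauchy–Schwarz. This gives (i), and the right side of (10) is $o(1)$.

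Otherwise $B=J_i^+$. Then $p\|g^+\|_1\le10a/K$, and (8) gives (i). Since $h(1+z)\le z\ln(1+z)$ and $\ln(1+10x/V)/x$ decreases in $x>0$,
$$p\sum_jh(1+g_j^+)\le\frac{10p}V\sum_{j\in B}M_{ij}^2\,\frac{\ln(1+10M_{ij}/V)}{M_{ij}}\le\frac{10a}K\ln\Big(1+\frac{10K}\zeta\Big)\le\frac a{50}.$$

In both situations, the negative part of $\ln L_{g^+}$ has $\mathbb P_{g^+}$-mean at most $1/e$. By (10) and Markov's inequality, $\mathbb P_{g^+}(\ln L_{g^+}>a/2)\le1/25+o(1)$. Since $L_{f^+}\le2L_{g^+}$ and $L_{f^-}\le1/p\le N$, we obtain (ii).

**Case 3: neither case applies.** We proceed in four steps.

*Step 1: removing the earlier traps.* Every $i\in J$ has $\|M_i\|^2\le2a^3/p$. Define
$$R_i=(\mathrm{Id}+pa^7\Phi^\top\Phi)^{-1}M_i,\qquad C_i=M_i-R_i=pa^7\Phi^\top\Phi R_i .$$
Both vectors have norm at most $\|M_i\|$. Hence
$$0\le\langle C_i,R_i\rangle=pa^7\|\Phi R_i\|^2\le2a^3/p. \tag{11}$$
Together with the bound on the columns of $\Phi$, this gives
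$$p\|\Phi R_i\|\le2a^{-2},\qquad\|C_i\|_\infty\le2a^{-3}. \tag{12}$$

*Step 2: choosing the agent.* The matrix $R$ with rows $R_i$, $i\in J$, has rank at most $m$ and trace $(1+o(1))|J|$. The trace is at most the sum of the singular values, so
$$(\operatorname{tr}R)^2\le m\sum_{i,j}R_{ij}^2. \tag{13}$$
Thus some $i\in J$ satisfies
$$p\|R_i\|^2\ge(1-o(1))\frac{p|J|}m\ge\frac{1+\eta/2}F. \tag{14}$$
Fix this $i$. Let $B=J\setminus(J_i^+\cup\{i\})$ and $v_j=R_{ij}$. By (12), we have $-2a^{-2}\le v_j\le2K/a$ on $B$ and $0<v_j\le2M_{ij}$ on $J\setminus B$. Using $V_i(J_i^+)<\zeta/a$, $F\le7a$ and $p=o(1/a)$, we get
$$V:=p\sum_{j\in B}v_j^2\ge\frac{1+\eta/2}F-\frac{4\zeta}a-4p\ge\frac{1+\eta/4}F,\qquad p\sum_{j\in J\setminus B}|v_j|=O(1). \tag{15}$$

*Step 3: choosing the priors.* Let $H(z)=p\sum_{j\in B}h(e^{zv_j})$. We have $h(e^y)\ge y^2/2$ for $y\ge0$, and $h(e^y)\sim y^2/2$ as $y\to0$. Hence $H(4a)\ge(8-o(1))a^2V>a$.

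Choose $t\in(0,4a)$ with $H(t)=(1-\zeta)a$. Let $u$ be the largest number in $(0,a/\zeta]$ with $H(-u)\le(1-\zeta)b$. Either equality holds here or $b/u\le\zeta$. With $\alpha=a/t+b/u$, both alternatives give
$$\frac{H(t)}t+\frac{H(-u)}u\ge(1-\zeta)\alpha-\zeta. \tag{16}$$
Set $g_j^+=e^{tv_j}-1$ and $g_j^-=e^{-uv_j}-1$ on $B$, and $g_j^\pm=0$ elsewhere.

All exponents are bounded. On a bounded interval, the functions $y^2$, $h(e^y)$, $\varphi(y)$ and $(e^y-1)^2$ agree up to constant factors. So $t^2V$, $p\|g^+\|^2$ and $p\sum_B\varphi(tv_j)$ are $O(a)$. The corresponding quantities for $g^-$ are $O(b)$. By (15), we can write
$$g^+=tR_i+z^+,\qquad g^-=-uR_i+z^-,\qquad p\|z^\pm\|_1=O(a). \tag{17}$$
Now (8) and (12) give $p\|\Phi g^\pm\|=O(1/a)$, which proves (i).

Under $\mathbb P_{g^+}$, the variable $\ln L_{g^+}$ is a sum of independent terms. Its mean is at most $(1-\zeta)a+o(1)$ by (10), and its variance is $O(t^2V)=O(a)$. So it is at most $(1-\zeta/2)a$ with probability $1-o(1)$. In the same way, since $b\to\infty$, we have $\ln L_{g^-}\le(1-\zeta/2)b$ with $\mathbb P_{g^-}$-probability $1-o(1)$. Because $L_{f^+}\le2L_{g^+}$ and $L_{f^-}\le e^{a-b}L_{g^-}$, this proves (ii).

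*Step 4: closing the gap between the scores.* Let $\gamma=p\sum_{j\in B}v_j(g_j^+-g_j^-)$, a sum of nonnegative terms. The identity $y(e^y-1)=h(e^y)+\varphi(y)$ gives
$$\gamma=\frac{H(t)}t+\frac{H(-u)}u+p\sum_{j\in B}\Big(\frac{\varphi(tv_j)}t+\frac{\varphi(-uv_j)}u\Big).$$
If $v_j>0$, Lemma 4.2 applied to $(tv_j,uv_j)$ bounds the $j$-th summand below by $Fv_j^2/(4\alpha)$. If $v_j\le0$, then $tv_j$ and $uv_j$ are $O(1/a)$. The summand is then $(1+o(1))(t+u)v_j^2/2$, which is at least $(1-\zeta)Fv_j^2/(4\alpha)$ by (4). With (15) and (16), we conclude that
$$\gamma\ge(1-\zeta)\Big(\alpha+\frac{FV}{4\alpha}\Big)-\zeta\ge(1-\zeta)\sqrt{FV}-\zeta\ge1+\frac\eta{20}.$$

By (9), (11), (12) and (17),
$$\mathbb EG=\gamma+(t+u)p\langle C_i,R_i\rangle+p\langle C_i,z^+-z^-\rangle\ge\gamma-O(a^{-2}).$$
Since $M_{ij}^2\le2v_j^2+2C_{ij}^2$,
$$\operatorname{Var}G\le\frac{4K}a\gamma+2p\,\|C_i\|_\infty\|C_i\|\,\|g^+-g^-\|=O(\gamma/a)+O(a^{-3}a^{3/2}a^{1/2})=O(\gamma/a).$$
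Chebyshev's inequality gives $\mathbb P(G<1)=O(1/a)$. This proves (iii) and the proposition. ∎

### 4.5 Bounded Multiplicities

The preceding proof contains a statement about a single agent.

**Lemma 4.6.** *If row $i$ of $M$ is nonnegative and $p\sum_{j\ne i}M_{ij}^2\ge(1+\eta/2)M_{ii}^2/F$, then $\mathbb P(\mathcal D_i)\ge1/(4N)$.*

*Proof.* Run the three cases of Section 4.4 for this row only, with $r=0$ and $J=\{1,\dots,n\}$. Then $R_i=M_i$. The other rows and the bound on $m$ served only to obtain $p\|R_i\|^2\ge(1+\eta/2)/F$ in (14), which now holds by assumption. We get a trap $(i,f)$, and (T1) gives the claim. ∎

*Proof of the lower bound in Theorem 2.5.* Suppose that $m\le(1-\eta)(1+\kappa)kF$ and that the expected number of errors is at most $2\varepsilon k$. Define $I$ by (7). If $M_{ii}=0$, the score of $i$ is independent of $\sigma_i$, so $\mathbb P(\mathcal E_i)\ge p$ and $i\notin I$. We may therefore rescale so that $M_{ii}=1$ on $I$.

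Draw the noise in advance. Then $\hat\sigma=\hat A\sigma$, where the entries $\hat A_{qj}\sim\mathrm{Bin}(A_{qj},s)$ are independent of each other and of $\sigma$. Given $\hat A$, we face a noiseless problem with matrix $\hat M=W\hat A$.

Discard empty queries and let $\Gamma_q=\sum_jA_{qj}$. Since $\sum_iA_{qi}^2\le w\Gamma_q$, Cauchy–Schwarz gives
$$|I|^2=\Big(\sum_{i\in I}\sum_qW_{iq}A_{qi}\Big)^2\le wm\sum_{i\in I}\sum_qW_{iq}^2\Gamma_q .$$
Combining this with (13) for the $I\times I$ submatrix of $M$ yields
$$\sum_{i\in I}\sum_j\mathbb E\hat M_{ij}^2=s^2\sum_{i\in I}\sum_jM_{ij}^2+s(1-s)\sum_{i\in I}\sum_qW_{iq}^2\Gamma_q\ge s^2(1+\kappa)\frac{|I|^2}m .$$
We have $\hat M_{ii}\le1$ and $pF\to0$. So for some $i\in I$, the variable $X=p\sum_{j\ne i}\hat M_{ij}^2$ has mean at least $s^2(1+2\eta/3)/F$.

Since $\hat M_{ij}\le M_{ij}$, we always have $0\le X\le\mathbb EX/s^2$. Hence $X\ge s^2(1+\eta/2)/F$ with probability $\Omega(1)$. Independently, $\hat M_{ii}$ is at most its mean $s$ with probability at least $c_S$, by the proof of Lemma 4.3. When both events occur, Lemma 4.6 applies to $\hat M$. Thus $\mathbb P(\mathcal E_i)=\Omega(1/N)$, contradicting $i\in I$. ∎

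## 5 Discussion and Conclusion

The two terms of $F$ come from different designs. The rank of the design forces a certain variance on the scores, and the designer can only choose the shape of the fluctuations. Large pools make them nearly Gaussian, which gives the first term. Small pools make them Poisson, with a heavier upper tail and a bounded lower tail. This pays off only when false negatives must be very rare.

In that regime, the optimum is approached by pools that contain $1-t^\star/2\approx0.203$ agents with bit one on average. Each agent joins about $1.255a$ pools. Such pools are smaller than those admitted in [10]. By Lemma 4.2, intermediate pool sizes bring no further gain, so the optimum has a corner at $\rho^\star$.

The simulations in [10] found multi-edges harmful in noiseless instances, where they arose at random. Under noise, deliberate and uniform repetition helps. For the Z-channel and $b\le\rho^\star a$, Theorem 2.5 shows that multiplicity $w$ divides the extra cost of noise by exactly $w$.

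**Summary.** We determined the optimal number of queries for monotone thresholding over all designs and channels, and showed that almost doubly regular designs attain it. The lower bounds concern this class of algorithms and are not information-theoretic.

Three questions remain open. First, does recovery below $kF$ queries fail with constant probability also when $\varepsilon pk<a^{20}$? This range includes exact recovery. Second, what is the optimal constant when the weights may violate (3), or when the thresholds may depend on the number of ones? Third, what is the optimum for constant $p$, which (2) excludes?
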